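# Quantized PowerStep: A Sharp Block-Size Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerStep (Lu et al., 2026) steps along a signed power of its momentum, which it stores in `int8` with one scale per 128 coordinates. The block size is usually treated as a trade between memory and accuracy. We show that it decides whether the method converges. For every monotone rounding rule, we give an explicit critical block size. Below it, quantized PowerStep finds stationary points of smooth nonconvex objectives, with no error floor from quantization. Above it, the loss tends to infinity on a strongly convex quadratic, with exact gradients and arbitrarily small learning rates. At the default hyperparameters, the largest safe block has **56** coordinates. The 128-coordinate recipe fails on an explicit quadratic, even with its gradient clipping and weight decay. Moving four rounding thresholds makes every block size safe at no memory cost. The construction also shows that Muon with nearest rounding can diverge for every block size above one.

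## 1 Introduction

Optimizer states take up much of the memory used to train large networks, so they are often stored in low precision. The standard scheme splits a state into blocks, keeps the largest magnitude of each block as a scale, and rounds the entries relative to that scale (Dettmers et al., 2022; Li et al., 2023).

Lu et al. (2026) combine this scheme with a single momentum buffer. Given a stochastic gradient $\mathbf g_t$ of $f:\mathbb R^d\to\mathbb R$ and a block quantizer $Q$, their method computes

$$
\mathbf a_t=\gamma\hat{\mathbf m}_{t-1}+\mathbf g_t,\qquad
\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta_t\Phi_\beta(\mathbf a_t),\qquad
\hat{\mathbf m}_t=Q(\mathbf a_t).\tag{1}
$$

Here $\hat{\mathbf m}_0=\mathbf 0$, and $\Phi_\beta(x)=\operatorname{sign}(x)|x|^\beta$ is applied to each coordinate. The defaults are $\gamma=0.9$, $\beta=0.1$, uniform `int8` codes and blocks of 128. This recipe trains large language models stably. Its convergence theorem, however, covers only an unquantized buffer.

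A small exponent gives small coordinates a large influence. An entry at the lowest nonzero code is $1/127$ of the block maximum, yet its step is about $62\%$ as long. Such entries also have the largest relative rounding errors, and a larger block can hold more of them. We therefore ask: *how many coordinates can share one scale before PowerStep stops converging?* Our results are the following.

- **A sharp threshold.** The sign of one explicit margin separates convergence on all smooth objectives (Theorem 1) from divergence on a strongly convex quadratic (Theorem 2). The criterion covers uniform and nonuniform codebooks and all $\beta\in[0,1]$, from sign momentum to heavy-ball momentum.
- **The default recipe.** With the default `int8` settings, convergence holds exactly for blocks of at most 56 coordinates. Theorem 3 gives a failing instance for 128.
- **A repair and an extension.** We characterize the rounding rules that are safe at every block size, and transfer the divergence result to Muon.

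## 2 Algorithm

Throughout, $\gamma\in[0,1)$, $h=1-\gamma$, $\beta\in[0,1]$, $q=1+\beta$ and $p=q/\beta$. We write $\Phi=\Phi_\beta$. At $\beta=0$ we use $p=\infty$, $\operatorname{sign}(0)=0$ and $0^0=1$.

### 2.1 Block Quantization

A *rounding rule* is an odd, nondecreasing map $R:[-1,1]\to[-1,1]$ with $R(1)=1$ and $R\circ R=R$. Its error is $\varepsilon=\sup_x|R(x)-x|$. The coordinates are partitioned into fixed blocks of size at most $n$. On each block,

$$
Q(\mathbf a)_i=M\,R(a_i/M),\qquad M=\max_{j\in\text{block}}|a_j|,\tag{2}
$$

and a zero block is stored as zero.

Uniform nearest rounding is $R(x)=\operatorname{round}(Kx)/K$, with any symmetric tie rule. Taking $K=127$ gives the `int8` model of Lu et al. (2026, Appendix C.1). As in that model, all other arithmetic is exact. The rule $R(x)=x$ gives unquantized PowerStep.

### 2.2 The Deadband and the Margin

Consider the default settings, and suppose one coordinate receives the constant gradient $12.7$. Its momentum settles at $127$, so the grid spacing is $1$. Suppose another coordinate stores $1$ and receives the gradient $-0.35$. Its accumulator is $0.9-0.35=0.55$, which rounds back to $1$. This coordinate keeps moving uphill.

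The first coordinate contributes about $20.6$ to $\langle\mathbf g,\Phi(\mathbf a)\rangle$, and the second about $-0.33$. With 127 coordinates of the second kind, the whole update is an ascent direction.

The same calculation for a general rule suggests the *deadband constant* $c$ and the *margin* $\mu$:

$$
c=\sup_{0\le x\le1}\bigl(\gamma R(x)-x\bigr)\Phi(x)\ \ge0,\qquad
\mu=h-(n-1)c.\tag{3}
$$

The calculation assumes constant gradients and a buffer that is already stuck. Section 3 shows that $\mu$ also governs the actual algorithm, which starts from a zero buffer and whose gradients, scales and codes all change.

### 2.3 Relation to Prior Work

The stuck state above is the deadband effect of recursive digital filters (Blackman, 1965; Jackson, 1969). Rounding toward zero is a classical remedy (Fettweis and Meerkötter, 1975). In optimizers, the effect has been studied as signal swamping (Xu et al., 2025) and as stalling (Topollai and Choromanska, 2026). Zhan et al. (2026) analyze how rounding bias accumulates and observe divergence with 4-bit states. These analyses describe the stored state and do not give a convergence criterion for the optimizer. Li et al. (2026) separate rounding schemes on a scalar quadratic, through a different mechanism involving Adam's second moment.

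The closest guarantees assume an unbiased quantizer (Li et al., 2023) or a small relative error in every coordinate (Tang et al., 2025). Tang et al. recover full-precision rates for Adam and Muon when the mantissa length grows logarithmically with the horizon. Nearest rounding in (2) meets neither assumption: it is biased, and its relative error reaches $100\%$ at every bit width. We know of no earlier matching conditions for convergence and divergence under a deterministic block quantizer of fixed precision.

## 3 Convergence Analysis

This section studies (1) without clipping or weight decay. Write $\bar{\mathbf g}_t=\nabla f(\boldsymbol\theta_{t-1})$ and $\boldsymbol\xi_t=\mathbf g_t-\bar{\mathbf g}_t$.

**Assumption 1 (Smoothness).** The objective satisfies $f\ge f^*$ and $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|_q\le L\|\mathbf x-\mathbf y\|_p$.

**Assumption 2 (Stochastic oracle).** For every $t$, $\mathbb E\|\boldsymbol\xi_t\|_q^q\le\sigma^q$. The errors need not have mean zero.

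Lu et al. also assume bounded gradients. We drop that assumption, so our class contains the quadratics used below. Put $\Delta_0=f(\boldsymbol\theta_0)-f^*$ and $G_0=\|\nabla f(\boldsymbol\theta_0)\|_q$.

**Theorem 1 (Convergence below the threshold).** *Suppose $\mu>0$ and Assumptions 1–2 hold. Let $C=3n(1+24n\varepsilon h^{-q})/\mu$. For every constant learning rate $\eta>0$ and every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}_t\|_q^q
\le(3+n\varepsilon)^q\left[\frac{C\Delta_0}{\eta T}+\frac{C(G_0+\sigma)^q}{T}+(CL\eta)^{\frac{q}{1-\beta}}+(C\sigma)^q\right].\tag{4}
$$

*For $\beta=1$, assume $CL\eta<1$ and omit the third term.*

With $\eta\propto T^{-1/2}$, the bound is $O(T^{-1/2})+O(\sigma^q)$, the form that Lu et al. obtain for exact states. With $\eta\propto T^{-(1-\beta)/2}$, it improves to $O(T^{-q/2})+O(\sigma^q)$. The constants do not depend on the number of blocks. The residual vanishes with the gradient noise, even though the precision is fixed.

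For the converse, take one block with coordinates $w_0,\dots,w_{n-1}$ and the strongly convex quadratic

$$
f(\mathbf w)=\frac\omega2w_0^2+\frac12\sum_{i=1}^{n-1}(w_i-\alpha w_0)^2,\qquad \alpha,\omega>0.\tag{5}
$$

Let $P_t$ denote coordinate $0$ of $\bar{\mathbf g}_t$.

**Theorem 2 (Divergence above the threshold).** *Suppose $\mu<0$. There are $\alpha,\omega,\delta>0$ and a nonempty open cone $\mathcal C\subset\mathbb R^n$ such that the following holds for (5). If $\boldsymbol\theta_0\in\mathcal C$, then $P_1>0$. If also $0\le\eta_t\le\delta P_1^{1-\beta}$ and $\|\boldsymbol\xi_t\|_\infty\le\delta P_t$ for all $t\le T$, then*

$$
P_{t+1}\ge P_t+\delta\eta_tP_t^\beta\qquad\text{for all }t\le T.\tag{6}
$$

*In particular, with exact gradients, $f(\boldsymbol\theta_t)\to\infty$ for every such schedule with $\sum_t\eta_t=\infty$.*

Lowering the learning rate therefore does not help. For $\beta<1$, every bounded schedule is admissible far enough along the cone. Translating $f$ places any prescribed ball of initial points in that region. Corollary 4 in Appendix B extends the divergence to the noise of Assumption 2.

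Call a block size $n$ *safe* if exact gradients and $\eta=T^{-1/2}$ give $\min_{t\le T}\|\bar{\mathbf g}_t\|_q\to0$ as $T\to\infty$, for every objective satisfying Assumption 1, every partition and every initial point. The theorems show that $n$ is safe when $(n-1)c<h$ and unsafe when $(n-1)c>h$.

## 4 Low-Precision State Storage

### 4.1 Uniform Grids

**Corollary 1 (Nearest rounding).** *For $R(x)=\operatorname{round}(Kx)/K$, the block size $n$ is safe if*

$$
(n-1)\max_{1\le k\le K}\left(\tfrac12-hk\right)_+\left(k-\tfrac12\right)^\beta<hK^{1+\beta},\tag{7}
$$

*and unsafe if the reverse strict inequality holds.*

At the defaults, the maximum is attained at $k=1$, and (7) reads $n-1<31.75\cdot254^{0.1}\approx55.24$. Table 1 evaluates other settings.

| | $\beta=0$ | $\beta=0.1$ | $\beta=0.2$ | $\beta=1$ |
|---|---|---|---|---|
| $\gamma=0.85$ | 55 | 95 | 165 | 8065 |
| $\gamma=0.90$ | 32 | **56** | 97 | 3226 |
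| $\gamma=0.95$ | 15 | 25 | 39 | 717 |

*Table 1: Largest safe block size for uniform `int8` nearest rounding. Every larger size is unsafe.*

At the default $(\gamma,\beta)$, the largest safe sizes for 4, 8, 9 and 10 bits are 3, 56, 119 and 256. Blocks of 128 thus need 10 bits.

Lu et al. observe that a small $\beta$ attenuates relative errors away from zero, and caution that this fails near zero. Worst-case convergence follows the second effect. By (3), decreasing $\beta$ can only increase $c$, whatever the rounding rule.

### 4.2 The Default Recipe

The training recipe of Lu et al. also clips gradients to Euclidean norm 1. It uses decoupled weight decay $\lambda=0.1$, which replaces $\boldsymbol\theta_{t-1}$ in (1) by $(1-\lambda\eta_t)\boldsymbol\theta_{t-1}$. Neither prevents the failure.

**Theorem 3 (An explicit instance).** *Use $\gamma=0.9$, $\beta=0.1$ and uniform `int8` nearest rounding on one block of 128 coordinates. Run with exact gradients on*

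$$
f(\mathbf w)=\tfrac12w_0^2+\tfrac12\sum_{i=1}^{127}\left(w_i-\tfrac12w_0\right)^2,\qquad
\boldsymbol\theta_0=(2,\,1.01,\dots,1.01).
$$

*Take any schedule with $0\le\eta_t\le10^{-3}$, and put $\Sigma_T=\sum_{t\le T}\eta_t$. With or without clipping at norm 1,*

$$
f(\boldsymbol\theta_T)\ge\tfrac15\Sigma_T^2\quad\text{if }\lambda=0,\qquad\quad
f(\boldsymbol\theta_T)\ge24\left(1-e^{-\Sigma_T/10}\right)^2\quad\text{if }\lambda=0.1.
$$

The initial loss is below $2.01$. The minimizer is the origin, which is also the point toward which weight decay pulls. The admissible schedules include all the main pretraining schedules of Lu et al.

### 4.3 Rounding That Is Safe at Every Block Size

**Corollary 2 (Removing the deadband).** *A rounding rule is safe at every block size if and only if $\gamma R(x)\le x$ on $[0,1]$. If $\gamma R(x)\le\gamma'x$ on $[0,1]$ for some $\gamma'<1$, then (4) holds with $C=3/(1-\gamma')$ and prefactor $3^q$, independently of $n$.*

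For $\gamma>0$, the first condition is met on the uniform grid by the odd extension of

$$
R(x)=\frac1K\min\bigl\{\operatorname{round}(Kx),\ \lfloor Kx/\gamma\rfloor\bigr\},\qquad 0\le x\le1.
$$

At $\gamma=0.9$, this moves the thresholds $0.5,1.5,2.5,3.5$ to $0.9,1.8,2.7,3.6$, in grid units. The other thresholds and the storage format are unchanged. Rounding toward zero meets the second condition with $\gamma'=\gamma$, even for ternary states.

### 4.4 Consequences for Muon

Muon (Jordan et al., 2024) is also used with block-quantized momentum (Gupta et al., 2025). Its idealized form applies (1) to matrices and replaces $\Phi(\mathbf a_t)$ by the polar factor $UV^\top$ from the compact singular value decomposition. We let each block consist of $n$ consecutive entries of a row.

**Corollary 3 (Muon).** *Suppose $\gamma R(x)>x$ for some $x>0$. For every $n\ge2$, there are a strongly convex quadratic on matrices and an initial point with the following property. Under exact gradients, the loss of quantized Muon tends to infinity for every sufficiently small schedule with $\sum_t\eta_t=\infty$.*

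The hypothesis holds for uniform nearest rounding at any bit width once $\gamma>1/2$. For `int8`, $\gamma=0.95$ and $n=16$, a $16\times16$ matrix suffices.

## 5 Discussion and Conclusion

The margin $\mu$ determines the worst-case convergence of block-quantized PowerStep, except in the equality case $\mu=0$, which we leave open. That case does not occur for any setting in Table 1. Blocks of 32, or four adjusted thresholds, give the default `int8` configuration a convergence guarantee.

These results do not contradict the stable training reported by Lu et al. The counterexample needs many coordinates of one block to remain in the deadband together, and large gradient noise may prevent this. We ran no experiments, and we analyze the published rounding model, which may differ from a particular kernel. The threshold is exact, but the constants in (4) are loose. The effect of the adjusted rule on training quality remains to be measured.

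## Appendix A: Complete Convergence Proofs

**Proof idea.** Recursion (1) gives

$$
\mathbf g_t=(\mathbf a_t-\gamma\hat{\mathbf m}_t)+\gamma(\hat{\mathbf m}_t-\hat{\mathbf m}_{t-1}).\tag{8}
$$

We pair both sides with $\Phi(\mathbf a_t)$. The margin controls the first term. At a fixed scale, the second term is bounded below by a telescoping sum, as is standard for monotone nonlinearities in feedback (Zames and Falb, 1968). The remaining task is to control the changing scale. This is possible because the largest entry of each block is stored exactly.

Lemmas 1–3 hold for an arbitrary input sequence $\mathbf g_1,\dots,\mathbf g_T$. Define

$$
S=\Big(\sum_{t=1}^T\|\mathbf a_t\|_q^q\Big)^{1/q},\qquad
V=\Big(\sum_{t=2}^T\|\mathbf g_t-\mathbf g_{t-1}\|_q^q\Big)^{1/q}.
$$

We use Hölder's inequality in the form $\sum_j x_j^\beta y_j\le\|\mathbf x\|_q^\beta\|\mathbf y\|_q$ for nonnegative sequences.

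### A.1 Scale and Energy Bounds

In this subsection all vectors are restricted to one block. Let $M_t=\|\mathbf a_t\|_\infty$, with $\mathbf a_0=\mathbf 0$ and $M_0=0$.

**Lemma 1 (Variation of the scale).**

$$
\sum_{t=1}^T|M_t^q-M_{t-1}^q|\le h^{-q}\left(\|\mathbf g_1\|_q^q+8S^\beta V\right).
$$

*Proof.* Put $v_t=\|\mathbf g_t-\mathbf g_{t-1}\|_\infty$ for $t\ge2$. For $1\le t<T$, choose a coordinate $i$ and a sign $s$ with $sa_{t,i}=M_t$. Then $s\hat m_{t,i}=M_t$ and $s\hat m_{t-1,i}\le M_{t-1}$. Hence

$$
M_{t+1}-M_t\ge s(a_{t+1,i}-a_{t,i})\ge\gamma(M_t-M_{t-1})-v_{t+1}.
$$

The decreases $r_t=(M_{t-1}-M_t)_+$ therefore satisfy $r_1=0$ and $r_{t+1}\le\gamma r_t+v_{t+1}$. Minkowski's inequality gives $\|\mathbf r\|_q\le V/h$, so

$$
\sum_{t=1}^T(M_{t-1}^q-M_t^q)_+\le q\sum_{t=1}^TM_{t-1}^\beta r_t\le\frac qhS^\beta V.
$$

Next, $M_t\le\gamma M_{t-1}+\|\mathbf g_t\|_\infty$ implies $hM_T\le\max_t\|\mathbf g_t\|_\infty$. Also $\|\mathbf g_t\|_\infty\le M_t+M_{t-1}$, so the sequence $(\|\mathbf g_t\|_\infty)_t$ has $\ell_q$ norm at most $2S$. Summing the increases of $\|\mathbf g_t\|_\infty^q$ yields

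$$
(hM_T)^q\le\|\mathbf g_1\|_\infty^q+q\sum_{t=2}^T\|\mathbf g_t\|_\infty^\beta v_t\le\|\mathbf g_1\|_q^q+2qS^\beta V.
$$

The total variation equals $M_T^q+2\sum_t(M_{t-1}^q-M_t^q)_+$. Combine the two bounds using $h^{-1}\le h^{-q}$ and $q\le2$. ∎

**Lemma 2 (Energy of one coordinate).** *For every coordinate of the block, with its index omitted,*

$$
\sum_{t=1}^T(\hat m_t-\hat m_{t-1})\Phi(a_t)\ge-\tfrac32\varepsilon\sum_{t=1}^T|M_t^q-M_{t-1}^q|.
$$

*Proof.* If $\beta=0$, each summand is at least $|\hat m_t|-|\hat m_{t-1}|$, so the sum is nonnegative.

Let $\beta>0$, and extend $R$ by $R(x)=x$ for $|x|>1$. Put $Q_M(a)=MR(a/M)$ for $M>0$ and $Q_0(a)=a$. Define

$$
W_M(a)=\int_0^aQ_M(y)\Phi'(y)\,dy.
$$

Since $Q_M$ and $\Phi$ are nondecreasing,

$$
W_M(a')-W_M(a)\ge Q_M(a)\bigl(\Phi(a')-\Phi(a)\bigr)\qquad\text{for all }a,a'.\tag{9}
$$

Let $H_t=\hat m_t\Phi(a_t)-W_{M_t}(a_t)$. Then $H_0=0$, and (9) with $a'=0$ gives $H_t\ge0$. Applying (9) with $(M,a,a')=(M_{t-1},a_{t-1},a_t)$ gives

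$$
(\hat m_t-\hat m_{t-1})\Phi(a_t)\ge H_t-H_{t-1}+W_{M_t}(a_t)-W_{M_{t-1}}(a_t).\tag{10}
$$

To bound the last difference, write

$$
W_M(a)=W_0(a)+M^qE(a/M),\qquad E(x)=\int_0^x(R(y)-y)\Phi'(y)\,dy.
$$

The integrand vanishes outside $[-1,1]$, so $|E|\le\varepsilon$. For fixed $a$, the map $M\mapsto W_M(a)$ is continuous at zero and locally Lipschitz for $M>0$. With $x=a/M$, almost everywhere,

$$
|\partial_MW_M(a)|=M^\beta\bigl|qE(x)-\beta(R(x)-x)\Phi(x)\bigr|\le(q+\beta)\varepsilon M^\beta\le\tfrac32\varepsilon\,qM^\beta.
$$

Thus $|W_M(a)-W_{M'}(a)|\le\frac32\varepsilon|M^q-(M')^q|$. Summing (10) proves the lemma. ∎

### A.2 Alignment

We now return to full vectors. Let $J=\frac32n\varepsilon h^{-q}$.

**Lemma 3 (Alignment with the input).** *If $\mu>0$, then*

$$
\sum_{t=1}^T\langle\mathbf g_t,\Phi(\mathbf a_t)\rangle\ge\frac\mu nS^q-J\left(\|\mathbf g_1\|_q^q+8S^\beta V\right).
$$

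*Proof.* First consider one block. In $\langle\mathbf a_t-\gamma\hat{\mathbf m}_t,\Phi(\mathbf a_t)\rangle$, a largest coordinate contributes $hM_t^q$. By (3) and oddness, every other coordinate contributes at least $-cM_t^q$. The total is at least $\mu M_t^q\ge(\mu/n)\|\mathbf a_t\|_q^q$.

Lemmas 1 and 2 bound the contribution of the second term in (8), which proves the claim for one block. Now sum over the blocks $B$ and use Hölder's inequality $\sum_BS_B^\beta V_B\le S^\beta V$. ∎

### A.3 Proof of Theorem 1

We have $\|\Phi(\mathbf a)\|_p\le\|\mathbf a\|_q^\beta$ and $\|Q(\mathbf a)\|_q\le(1+n\varepsilon)\|\mathbf a\|_q$. Assumption 1 gives

$$
\|\bar{\mathbf g}_{t+1}-\bar{\mathbf g}_t\|_q\le L\eta\|\mathbf a_t\|_q^\beta.\tag{11}
$$

By induction, $\mathbf a_t$ and $\bar{\mathbf g}_t$ have finite $q$-th moments. Put $A=(\mathbb ES^q/T)^{1/q}$.

Summing the descent inequality and using $f\ge f^*$ gives, on every sample path,

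$$
\sum_{t=1}^T\langle\mathbf g_t,\Phi(\mathbf a_t)\rangle
\le\frac{\Delta_0}\eta+\frac{L\eta}2\sum_{t=1}^T\|\mathbf a_t\|_q^{2\beta}+\sum_{t=1}^T\|\boldsymbol\xi_t\|_q\|\mathbf a_t\|_q^\beta.
$$

Take expectations and divide by $T$. Since $2\beta\le q$, the inequalities of Jensen and Hölder bound the right side by $\Delta_0/(\eta T)+\frac12L\eta A^{2\beta}+\sigma A^\beta$.

For the terms of Lemma 3, we have $\mathbb E\|\mathbf g_1\|_q^q\le(G_0+\sigma)^q$. By (11) and the inequalities of Hölder, Minkowski and Jensen,

$$
\frac1T\mathbb E[S^\beta V]\le A^\beta\left(\frac{\mathbb EV^q}T\right)^{1/q}\le A^\beta\left(2\sigma+L\eta A^\beta\right).
$$

Set $X=\Delta_0/(\eta T)+(G_0+\sigma)^q/T$. Lemma 3 now implies

$$
\frac\mu nA^q\le(1+16J)\left(X+L\eta A^{2\beta}+\sigma A^\beta\right).
$$

Since $C=3n(1+16J)/\mu$, this gives $A^q\le C\max\{X,\ L\eta A^{2\beta},\ \sigma A^\beta\}$. If $A>0$, at least one of the following holds:

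$$
A^q\le CX,\qquad A^{1-\beta}\le CL\eta,\qquad A\le C\sigma.
$$

When $\beta=1$, the assumption $CL\eta<1$ excludes the second case. As $C\ge1$, the bracket in (4) is at least $\max\{A,\sigma\}^q$.

Finally, $\bar{\mathbf g}_t=\mathbf a_t-\gamma\hat{\mathbf m}_{t-1}-\boldsymbol\xi_t$, so

$$
\Big(\frac1T\sum_{t=1}^T\mathbb E\|\bar{\mathbf g}_t\|_q^q\Big)^{1/q}\le(2+n\varepsilon)A+\sigma\le(3+n\varepsilon)\max\{A,\sigma\}.
$$

This proves (4). ∎

### A.4 Evaluating the Margin

*Proof of Corollary 1.* Put $y=Kx$. Code $0$ contributes nothing positive to (3). Code $k\ge1$ is used on an interval of $y$ with left endpoint $k-\frac12$, and there

$$
(\gamma R(x)-x)\Phi(x)=K^{-q}(\gamma k-y)y^\beta.
$$

The derivative in $y$ has the sign of $\beta\gamma k-qy$. This is nonpositive, because $y\ge k/2$ and $q\ge2\beta$. The supremum over the interval is therefore the limit at its left endpoint, whatever the tie rule. Hence

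$$
c=K^{-q}\max_{1\le k\le K}\left(\tfrac12-hk\right)_+\left(k-\tfrac12\right)^\beta,
$$

and Theorems 1 and 2 apply. ∎

*Proof of Corollary 2.* The condition $\gamma R(x)\le x$ on $[0,1]$ is equivalent to $c=0$. If it holds, then $\mu=h>0$ for every $n$. Otherwise $\mu<0$ for all large $n$.

Under the stronger condition, $\gamma\|\hat{\mathbf m}_t\|_q\le\gamma'\|\mathbf a_t\|_q$. Hölder's inequality gives

$$
\sum_t\langle\mathbf g_t,\Phi(\mathbf a_t)\rangle=S^q-\gamma\sum_t\langle\hat{\mathbf m}_{t-1},\Phi(\mathbf a_t)\rangle\ge(1-\gamma')S^q.
$$

Use this in place of Lemma 3 in Appendix A.3. In the last step there, $(2+n\varepsilon)A$ can be replaced by $2A$. ∎

## Appendix B: Complete Divergence Proofs

**Proof idea.** Coordinate $0$ sets the scale, and the others hold one common code. They move slightly too fast for the coupling in (5), which raises the gradient of coordinate $0$. The scale then grows quickly enough to keep them in the deadband.

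**Parameters.** Let $N=n-1$. Since $\mu<0$, there is $x\in(0,1)$ such that $z=R(x)$ satisfies $N(\gamma z-x)x^\beta>h$. In particular $z>x$. Monotonicity and $R(z)=z$ show that $R\equiv z$ on $[x,z]$.

Choose $\alpha\in(0,x^\beta)$ close to $x^\beta$, and then $\omega>0$ small, so that

$$
b=x^\beta-\alpha,\qquad \nu=\alpha N-\frac\omega b\qquad\text{satisfy}\qquad \nu(\gamma z-x)>h.\tag{12}
$$

Write $\bar{\mathbf g}_t=(P_t,y_{t,1},\dots,y_{t,N})$, and let $\bar y_t$ be the mean of the $y_{t,i}$. For the objective (5), $y_i=w_i-\alpha w_0$ and $P=\omega w_0-\alpha\sum_iy_i$.

### B.1 Locked Steps

Call step $t$ *locked* if $a_{t,0}>0$ and $xa_{t,0}\le a_{t,i}\le za_{t,0}$ for all $i\ge1$. In that case $M_t=a_{t,0}$ and $\hat{\mathbf m}_t=M_t(1,z,\dots,z)$. The initial buffer also has this form, with $M_0=0$.

**Lemma 4 (Effect of a locked step).** *If step $t$ is locked, then $y_{t+1,i}\le y_{t,i}$ for every $i$, and*

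$$
\nu b\,\eta_tM_t^\beta\le\nu(\bar y_t-\bar y_{t+1})\le P_{t+1}-P_t\le\bigl[\alpha N(z^\beta-\alpha)-\omega\bigr]\eta_tM_t^\beta\le N\eta_tM_t^\beta.
$$

*Proof.* The numbers $e_i=\Phi(a_{t,i})-\alpha M_t^\beta$ lie between $bM_t^\beta$ and $(z^\beta-\alpha)M_t^\beta$. Let $\bar e$ be their mean. The update gives

$$
y_{t+1,i}=y_{t,i}-\eta_te_i,\qquad P_{t+1}=P_t+\eta_t\left(\alpha N\bar e-\omega M_t^\beta\right).
$$

The claims follow, using $M_t^\beta\le\bar e/b$ for the lower bounds. ∎

**Lemma 5 (Lag of the scale).** *Let $\tau\ge0$ and $P_1>0$. If $P_s\le P_{s+1}\le(1+\tau)P_s$ for all $s<t$, then*

$$
\sum_{s=1}^{t-1}\gamma^{t-1-s}P_s\ge\frac{P_t-P_1}{h+\tau}.
$$

*Proof.* Both sides vanish at $t=1$. The induction step follows from

$$
\gamma(P_t-P_1)+(h+\tau)P_t=(1+\tau)P_t-\gamma P_1\ge P_{t+1}-P_1.\qquad∎
$$

### B.2 Proof of Theorem 2

Put $\zeta=(z-x)/3$. Take $0<\delta\le\frac12\min\{x,\zeta,\nu b\}$, to be decreased once more below. Let $\mathcal C$ be the set of initial points with

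$$
P_1>0,\qquad (x+\zeta)P_1<y_{1,i}<(z-\zeta)P_1,\qquad |y_{1,i}-y_{1,j}|<\delta P_1\quad\text{for all }i,j.
$$

This is a nonempty open cone, because the Hessian of $f$ is invertible. We show by induction that every step $t\le T$ is locked. Assume that all steps before $t$ are locked.

*The scale.* Lemma 4 gives $P_1\le\dots\le P_t$. For $s<t$ we have $M_s=\gamma M_{s-1}+P_s+\xi_{s,0}$, so $P_s/2\le M_s\le2P_s/h$. Lemma 4 and $\eta_s\le\delta P_s^{1-\beta}$ then give $P_{s+1}\le(1+\tau)P_s$ with $\tau=2N\delta/h$. By Lemma 5,

$$
M_{t-1}\ge\frac{1-\delta}{h+\tau}(P_t-P_1).\tag{13}
$$

*The spread.* Fix $i,j\ge1$ and put $D_s=y_{s,i}-y_{s,j}$. Coordinates $i$ and $j$ store the same value. For $s<t$, the mean value theorem therefore gives

$$
D_{s+1}=D_s-\eta_s\phi_s\left(D_s+\xi_{s,i}-\xi_{s,j}\right),\qquad 0\le\phi_s\le(xM_s)^{\beta-1}.
$$

Here $\eta_s\phi_s\le2\delta/x\le1$. Using $P_s\le2M_s$ and Lemma 4,

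$$
|D_{s+1}|-|D_s|\le\frac{4\delta}x\eta_sM_s^\beta\le\frac{4\delta}{x\nu b}(P_{s+1}-P_s).
$$

Thus $|D_t|\le C'\delta P_t$, where $C'=1+4/(x\nu b)$. Lemma 4 also gives $\bar y_t\ge\bar y_1-(P_t-P_1)/\nu$. Together these imply

$$
y_{t,i}\ge(x+\zeta)P_1-\frac{P_t-P_1}\nu-C'\delta P_t.\tag{14}
$$

*Step $t$.* The accumulators are

$$
a_{t,0}=\gamma M_{t-1}+P_t+\xi_{t,0}>0,\qquad a_{t,i}=\gamma zM_{t-1}+y_{t,i}+\xi_{t,i}.
$$

Since $y_{t,i}\le y_{1,i}\le(z-\zeta)P_t$, we get $za_{t,0}-a_{t,i}\ge(\zeta-2\delta)P_t\ge0$. In the other direction, (13) and (14) give

$$
a_{t,i}-xa_{t,0}\ge\left[\frac{(1-\delta)\gamma(z-x)}{h+\tau}-x-\frac1\nu-(C'+2)\delta\right](P_t-P_1)+\bigl[\zeta-(C'+2)\delta\bigr]P_1.
$$

As $\delta\to0$, the first bracket tends to $(\gamma z-x)/h-1/\nu$, which is positive by (12). The second tends to $\zeta>0$. Neither bracket depends on $t$ or on the initial point. We fix $\delta$ small enough that both are positive, and then step $t$ is locked.

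Lemma 4 now gives $P_{t+1}-P_t\ge\nu b\,\eta_t(P_t/2)^\beta\ge\delta\eta_tP_t^\beta$, which is (6). If $\sum_t\eta_t=\infty$, the gradient norm tends to infinity. So does the positive definite quadratic $f$. ∎

**Corollary 4 (Divergence under noise).** *Let $\mu<0$ and $0<\beta<1$, and take $f$ and $\mathcal C$ from Theorem 2. Fix any constant learning rate $\eta>0$, any $\sigma\ge0$ and any $\mathbf w\in\mathcal C$. Starting from $\boldsymbol\theta_0=r\mathbf w$, the probability that $f(\boldsymbol\theta_t)\to\infty$ tends to one as $r\to\infty$, uniformly over oracles satisfying Assumption 2.*

*Proof.* For large $r$ we have $\eta\le\delta P_1^{1-\beta}$. Put $B_t=P_1+\delta\eta P_1^\beta(t-1)$. If $\|\boldsymbol\xi_t\|_q\le\delta B_t$ for all $t$, then (6) gives $P_t\ge B_t$ by induction. By Markov's inequality, this event fails with probability at most $(\sigma/\delta)^q\sum_tB_t^{-q}$. The series converges because $q>1$, and its sum tends to zero as $P_1\to\infty$. ∎

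### B.3 Proof of Theorem 3

Take $N=127$, $\alpha=\frac12$, $\omega=1$, $x=0.55/127$ and $z=1/127$. Then $x^\beta>0.58$ and $z^\beta<0.6161$, so

$$
b>0.08,\qquad\nu>51,\qquad\nu b>4.08,\qquad\alpha N(z^\beta-\alpha)-\omega<6.4.
$$

By symmetry, coordinates $1,\dots,127$ remain equal.

*Rescaling.* Let $\Pi_t=\prod_{s\le t}(1-\lambda\eta_s)$, with $\Pi_0=1$. The points $\boldsymbol\theta_t/\Pi_t$ follow the update without weight decay, with learning rate $\eta_t/\Pi_t$. In this proof, $(P_t,y_t,\dots,y_t)$ denotes $\nabla f(\boldsymbol\theta_{t-1})/\Pi_{t-1}$. Lemma 4 then applies with $\eta_t/\Pi_t$ in place of $\eta_t$.

The true gradient in coordinate $0$ is $P_t^*=\Pi_{t-1}P_t$. Initially $P_1=1.365$ and $y_1=0.01\le P_1/127$. The buffer receives $\rho_t(P_t,y_t,\dots,y_t)$, where

$$
\rho_t=\Pi_{t-1}\ \text{ without clipping},\qquad
\rho_t=\min\left\{\Pi_{t-1},\ (P_t^2+127y_t^2)^{-1/2}\right\}\ \text{ with clipping}.
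$$

Assume that all steps before $t$ are locked.

*The factors $\rho_s$ do not increase.* For $s<t$, Lemma 4 gives $P_{s+1}-P_s\ge51(y_s-y_{s+1})\ge0$. Hence, for $s\le t$,

$$
y_1-\frac{P_s-P_1}{51}\le y_s\le\frac{P_s}{127}.\tag{15}
$$

At step $s<t$, the quantity $P_s^2+127y_s^2$ changes by at least $(102P_s-254y_s)(y_s-y_{s+1})\ge0$. Thus $\rho_1\ge\dots\ge\rho_t$.

*The scale.* For $s<t$ we have $M_s=\sum_{j\le s}\gamma^{s-j}\rho_jP_j$. By (15), $|y_s|\le P_s/51$, so $M_s\ge\rho_sP_s\ge\min\{P_s^*,0.97\}$. Starting from $P_1^*\ge1$, Lemma 4 gives inductively

$$
P_{s+1}^*\ge(1-\lambda\eta_s)P_s^*+4\eta_s\ge1.\tag{16}
$$

Since $\lambda\eta_j\le10^{-4}$, we also have $M_s\le P_s^*\sum_{k\ge0}(0.9/0.9999)^k\le11P_s^*$. Therefore $M_s^\beta\le1.28P_s^*$, and

$$
P_{s+1}-P_s\le\frac{6.4\cdot1.28\,\eta_s}{1-\lambda\eta_s}P_s\le0.01P_s.
$$

Lemma 5 and the monotonicity of $\rho_s$ yield $M_{t-1}\ge\rho_t(P_t-P_1)/0.11$.

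*Step $t$.* Clearly $a_{t,0}>0$. By (15), $za_{t,0}-a_{t,1}=\rho_t(zP_t-y_t)\ge0$, and

$$
\frac{127}{\rho_t}(a_{t,1}-xa_{t,0})\ge\left(\frac{0.9\cdot0.45}{0.11}-\frac{127}{51}-0.55\right)(P_t-P_1)+127y_1-0.55P_1.
$$

The coefficient in parentheses exceeds $0.6$, and $127y_1-0.55P_1>0.5$. So step $t$ is locked, and (16) holds for every $s$.

*The loss.* Iterating (16) gives $P_{T+1}^*\ge4\Sigma_T$ when $\lambda=0$. When $\lambda=0.1$, it gives $P_{T+1}^*\ge40(1-\Pi_T)\ge40(1-e^{-\Sigma_T/10})$. Applying Cauchy–Schwarz to $\partial f/\partial w_0=w_0-\frac12\sum_i(w_i-\frac12w_0)$ shows that $(P_{T+1}^*)^2\le65.5\,f(\boldsymbol\theta_T)$. Both bounds follow. ∎

### B.4 Proof of Corollary 3

We show that Muon with block size $n$ reproduces the case $\beta=0$ of (1) with a larger block. By hypothesis, $c>0$ at $\beta=0$. Choose an integer $k\ge1$ such that $N=(n-1)k$ satisfies $Nc>h$. Let $f$ be the quadratic of Theorem 2 for $\beta=0$ and block size $N+1$. Its cone contains a point of the form $(w_0,w_1,\dots,w_1)$.

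Let $r\ge1+(n-1)k^2$ be a power of two. Let $\mathbf e_0,\dots,\mathbf e_{r-1}$ be the columns of a normalized Hadamard matrix, which are orthonormal and have entries $\pm r^{-1/2}$. Consider matrices with $r$ rows and $k^2$ groups of $n$ consecutive columns, and define two of them:

- $E_0$ has $\mathbf e_0$ as the first column of every group, and zeros elsewhere.
- $E_1$ is zero in those columns, and has distinct vectors $\mathbf e_j$ with $j\ge1$ in the others.

Every block of $a_0E_0+a_1E_1$ equals $r^{-1/2}(\pm a_0,\pm a_1,\dots,\pm a_1)$. So $Q$ acts on the pair $(a_0,a_1)$ exactly as it does on the vector $(a_0,a_1,\dots,a_1)\in\mathbb R^{N+1}$.

The matrices $E_0$ and $E_1$ have orthogonal row spaces and orthogonal column spaces. The only nonzero singular value of $E_0$ is $k$, and the nonzero singular values of $E_1$ equal $1$. The polar factor of $a_0E_0+a_1E_1$ is therefore $\operatorname{sign}(a_0)E_0/k+\operatorname{sign}(a_1)E_1$.

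Write a parameter matrix as $W=w_0E_0/k+w_1E_1+W^\perp$, with $W^\perp$ orthogonal to $E_0$ and $E_1$ in the Frobenius inner product. Define the strongly convex quadratic

$$
F(W)=k\,f(w_0,w_1,\dots,w_1)+\tfrac12\|W^\perp\|_F^2.
$$

We have $\|E_0\|_F^2=k^2$ and $\|E_1\|_F^2=kN$. When $W^\perp=0$, it follows that $\nabla F(W)=PE_0+yE_1$, where $(P,y,\dots,y)=\nabla f(w_0,w_1,\dots,w_1)$.

The plane $W^\perp=0$ is thus invariant, and on it $(w_0,w_1,\dots,w_1)$ follows (1) for $f$ with $\beta=0$. Theorem 2 gives $F(W_t)\to\infty$. Unlike that theorem, this construction does not provide an open set of initial points. ∎
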